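# Invariance, Bounded Multipliers and Duality for Continuous Nonlinear Programming Problems

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Continuous time programming grew out of Bellman's bottleneck models [3], in which activities are limited by stocks that they themselves build up or draw down. Tyndall [24] and Levinson [15] proved duality for linear models with nonnegative coefficients, and Grinold [12] replaced nonnegativity by algebraic and boundedness conditions. Concave objectives were admitted by Hanson and Mond [14], and nonlinear constraints by Farr and Hanson [9]. Reiland and Hanson [20] then treated the following problem.

*Primal Problem A*

Maximize

$$P(z)=\int_0^T\phi(z(t),t)\,dt$$

over $z\in L_n^\infty[0,T]$, subject to

$$z(t)\ge0,\qquad f(z(t),t)\le h(y(z,t),t),\qquad y(z,t)=\int_0^tg(z(s),s)\,ds.$$

Here $f$ and $h$ take values in $E^m$, and $g$ in $E^p$. The standing assumptions of [20] are that $\phi,-f,g,h$ are concave, that $h$ is nondecreasing, and that, for some $\delta>0$, all $t$ and all $\zeta\ge0$,

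(i) each entry of $\nabla f(\zeta,t)$ is either $0$ or at least $\delta$;

(ii) no column of $\nabla f(\zeta,t)$ vanishes.

The main theorem of [20] gives a bounded optimal dual solution, with no duality gap, under two further requirements. The optimal solution must satisfy a constraint qualification of Zangwill's type, and the linearized constraints must have a nonnegative kernel and a nonnegative right-hand side.

Both requirements are severe. A nonnegative kernel forbids an activity to use up a stock. The qualification asks that every linearized feasible direction be a uniform limit of feasible directions. It already fails for the constraint $0\le z\le1$ on $[0,1]$ at $\bar z(t)=t$, as the direction $\gamma\equiv1$ shows.

Later multiplier theorems rest on qualifications of Zangwill's or Slater's type [19, 25], on rank conditions [17], or on asymptotic regularity [18]; the last two papers have no integral term in the constraints. In optimal control, absolutely continuous adjoints are obtained under the bounded slope condition of Clarke and de Pinho [7], or under the weak basic qualification and calmness, as in Li and Ye [16]. These conditions fail when an empty stock shuts an activity down. The theorems for such nonregular constraints [1, 2, 8] allow multipliers that are measures or finitely additive set functions.

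In this paper we introduce an *Invariance Qualification* and prove the following.

1. Under the standing assumptions of [20], a feasible problem has no duality gap (Theorem 1). Only dual attainment is therefore at issue.

2. For concave problems the qualification gives dual attainment, without (i), (ii), sign conditions, or Zangwill's or Slater's condition. For feasible concave problems with uniformly bounded feasible solutions, it is also *necessary* if multipliers are to exist with a common integrable bound for all horizons and all normalized objectives (Theorem 2).

3. Without concavity the qualification still gives Kuhn–Tucker multipliers (Theorem 3). Under (i) the converse also survives (Theorem 4), and the qualification reduces to a simple statement: no shortage can arise if activities stop whenever a stock that limits them runs out (Corollary 1).

4. For time-independent concave data satisfying (i) and two mild conditions, an explicit inequality is necessary and sufficient for multipliers to exist for all initial states, horizons and objectives. No common bound is presupposed there (Theorem 5).

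The duality and Kuhn–Tucker theorems of [20] follow, the latter with its constraint qualification deleted. We close with a tank farm in which stocks are used up and may stand empty.

## 2. PRIMAL PROBLEM A

Throughout, $\phi,f,g,h$ are measurable in $t$ and continuously differentiable in the first argument. They and their gradients are bounded on bounded sets, uniformly in $t$. Nothing else is assumed unless stated. Constraints are understood almost everywhere, $|\cdot|$ is the Euclidean norm, a prime denotes transposition, and $v^+,v^-\ge0$ are the positive and negative parts of a vector $v$. Put

$$F(z,t)=h(y(z,t),t)-f(z(t),t).$$

The problem is called *concave* if $\phi$ and the components of $-f,g,h$ are concave in the first argument and $\nabla h\ge0$. Then $P$ and $F(\cdot,t)$ are concave. For $0<\tau\le T$, Problem $A(\tau)$ is Problem A with horizon $\tau$.

Fix $\rho>1$ and let $Z=[0,\rho]^n$. A *plan* is a measurable function with values in $Z$, and $\mathcal F_\tau$ is the set of plans feasible for $A(\tau)$. A plan lies *well within* $Z$ if its components do not exceed $\rho-1$. Any given feasible solution does so when $\rho$ is large. Two of our converse results assume more:

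(B) for every $\tau$, every feasible solution of $A(\tau)$ lies well within $Z$.

The instantaneous constraint set and the violation are

$$U(\eta,t)=\{\zeta\in Z:f(\zeta,t)\le h(\eta,t)\},\qquad e(\eta,\zeta,t)=|(f(\zeta,t)-h(\eta,t))^+|,$$

and we write $e_z(t)=|F(z,t)^-|$. The letter $L$ denotes a common bound for $f,g,h$ and their gradients, on $Z$ and on a ball containing all states that occur. The letter $M$ denotes constants which may change from line to line.

Under (i), continuity of $\nabla f$ shows that each entry, for fixed $t$, is either zero on the whole orthant or at least $\delta$ on the whole orthant. In particular $f$ is nondecreasing there. We then take $L\ge\delta$.

**LEMMA 1.** *Assume* (i). *If $f(0,t)\le h(\eta,t)$, then*

$$\operatorname{dist}(\zeta,U(\eta,t))\le(\sqrt n/\delta)\,e(\eta,\zeta,t),\qquad \zeta\in Z.$$

*Proof.* Write $e=e(\eta,\zeta,t)$ and put $\xi_k=(\zeta_k-e/\delta)^+$. If some coordinate on which $f_i$ depends has been lowered by the full amount $e/\delta$, then $f_i(\xi,t)\le f_i(\zeta,t)-e\le h_i(\eta,t)$. Otherwise all such coordinates of $\xi$ vanish, and $f_i(\xi,t)=f_i(0,t)\le h_i(\eta,t)$. Thus $\xi\in U(\eta,t)$. Q.E.D.

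The next estimate adapts the proof of [20, Theorem 1].

**LEMMA 2.** *Let the problem be concave and satisfy* (i) *and* (ii). *For each $k$ and $t$ choose $i=i(k,t)$ with $\partial f_i/\partial\zeta_k\ge\delta$ on the orthant. There is $\rho_0>0$ such that*

$$z_k(t)\le\rho_0+\delta^{-1}F_i(z,t)^-$$

*for every $\tau$ and every bounded $z\ge0$ with $\int_0^\tau e_z\le1$. In particular,* (B) *holds with $\rho=\rho_0+1$.*

*Proof.* We have $f_i(z(t),t)\ge f_i(0,t)+\delta z_k(t)$, and $h_i(y(z,t),t)$ lies below its linearization at $z=0$. Hence

$$\delta z_k(t)\le M+M\int_0^t|z|+F_i(z,t)^-.$$

Summation over $k$ and Gronwall's inequality bound $\int_0^\tau|z|$ by a constant. Substituting this bound gives the result. Q.E.D.

## 3. DUAL PROBLEM A

Put $H(u,t,s)=\nabla h(y(u,t),t)\nabla g(u(s),s)$. The derivative of $F$ at $u$ in a bounded direction $\gamma$ is

$$DF(u;\gamma)(t)=\int_0^tH(u,t,s)\gamma(s)\,ds-\nabla f(u(t),t)\gamma(t).$$

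For $u\in L_n^\infty$ and $w\in L^1_m$ let $\mathcal L(u,w)=P(u)+\int_0^Tw'(t)F(u,t)\,dt$. By Fubini's theorem its derivative in the direction $\gamma$ is $\int_0^Tq'\gamma$, where

$$q(u,w,t)=\nabla\phi(u(t),t)+\int_t^TH'(u,s,t)w(s)\,ds-[\nabla f(u(t),t)]'w(t).$$

The dual problem of [20] is:

Minimize

$$G(u,w)=\mathcal L(u,w)-\int_0^Tu'(t)q(u,w,t)\,dt$$

subject to

$$w(t)\ge0,\qquad q(u,w,t)\le0.$$

In [20] $w$ is bounded. We admit integrable $w$ and say when it is bounded. The dual of $A(\tau)$ is defined in the same way. A *multiplier* at a feasible $\bar z$ is an integrable $w$ satisfying the Kuhn–Tucker conditions

$$w\ge0,\qquad w'(t)F(\bar z,t)=0,\qquad q(\bar z,w,t)\le0,\qquad \bar z'(t)q(\bar z,w,t)=0.\tag{1}$$

We recall weak duality [20, Theorem 2]. If the problem is concave and $(u,w)$ is dual feasible, then for every bounded $z\ge0$

$$\mathcal L(z,w)\le\mathcal L(u,w)+\int_0^Tq'(z-u)\le G(u,w).\tag{2}$$

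So $P(z)\le G(u,w)$ for feasible $z$. If $w$ is a multiplier at $\bar z$, then $G(\bar z,w)=P(\bar z)$, and both solutions are optimal. Conversely, if $\bar z$ and $(u,w)$ are feasible and $G(u,w)=P(\bar z)$, then (2) shows that $w'F(\bar z,\cdot)=0$ and that $\bar z$ maximizes $\mathcal L(\cdot,w)$ over $z\ge0$. Thus $w$ is a multiplier at $\bar z$.

**THEOREM 1 (Absence of a Gap).** *Let Problem A be concave and feasible and satisfy* (i) *and* (ii). *Then its maximum equals the infimum of $G$ over the bounded dual feasible pairs.*

*Proof.* We use a quadratic penalty. Take $\rho=\rho_0+1$ from Lemma 2. The plans form a weakly compact convex subset of $L_n^2$, so some plan $z^N$ maximizes the continuous concave functional $P(z)-\frac N2\int e_z^2$. Put $w^N=NF(z^N,\cdot)^-$ and $q=q(z^N,w^N,\cdot)$. Optimality gives $q_k\ge0$ where $z_k^N>0$, and $q_k\le0$ where $z_k^N<\rho$.

Comparison with a feasible plan shows that $N\int e_{z^N}^2$ is bounded. Hence $\|w^N\|_1=O(\sqrt N)$, and Lemma 2 applies for large $N$. Where $z_k^N(t)=\rho$ it gives $w^N_{i(k,t)}(t)\ge N\delta$, so that

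$$q_k(t)\le M(1+\sqrt N)-N\delta^2<0$$

for large $N$. Such times therefore form a null set. Consequently $q\le0$ and $q'z^N=0$. The pair $(z^N,w^N)$ is dual feasible, and $G(z^N,w^N)=\mathcal L(z^N,w^N)\le P(z^N)$.

A subsequence of $z^N$ converges weakly to a plan $\bar z$. By weak semicontinuity $\bar z$ is feasible and $\limsup P(z^N)\le P(\bar z)$ along this subsequence. Weak duality completes the proof. Q.E.D.

## 4. THE INVARIANCE QUALIFICATION AND DUALITY

**DEFINITION (Invariance Qualification).** Let $\kappa\ge0$ be integrable. The qualification holds on $Z$ *with modulus* $\kappa$ if there are nonempty closed sets $D(t)\subset E^p$, $0\le t\le T$, with $0\in D(0)$, and an integrable $\mu\ge0$, such that

(Q1) $\operatorname{dist}(\eta,D(t))\le\int_s^t\mu$ whenever $s<t$ and $\eta\in D(s)$,

and, for almost every $t$ and every $\eta\in D(t)$,

(Q2) $U(\eta,t)\ne\emptyset$ and $\operatorname{dist}(\zeta,U(\eta,t))\le\kappa(t)e(\eta,\zeta,t)$ for all $\zeta\in Z$;

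(Q3) $\liminf_{s\downarrow0}s^{-1}\operatorname{dist}(\eta+sg(\zeta,t),D(t+s))=0$ for all $\zeta\in U(\eta,t)$.

Condition (Q2) is an error bound for a finite-dimensional system in $\zeta$ alone. It is required only for states in $D(t)$; at other states the system may be inconsistent. Condition (Q3) says that no admissible activity points out of these sets.

**THEOREM 2 (Strong Duality).** *Let the problem be concave and let $\kappa\ge0$ be integrable.*

(a) *Suppose that the Invariance Qualification holds on $Z$ with modulus $\kappa$. There is a constant $C$, independent of $\tau$ and $\phi$, with the following property. If $\bar z$ is optimal for $A(\tau)$ and lies well within $Z$, and $|\nabla\phi|\le\ell$ on $Z\times[0,\tau]$, then the dual of $A(\tau)$ has an optimal solution $(\bar z,\bar w)$ with*

$$G(\bar z,\bar w)=P(\bar z),\qquad|\bar w(t)|\le C\ell\kappa(t).$$

(b) *Conversely, let $A(T)$ be feasible and assume* (B). *Suppose that, for every $\tau$ and every objective $\phi=a'(t)\zeta$ with $|a(t)|\le1$, the dual of $A(\tau)$ has a feasible solution $(u,w)$ with $|w|\le\kappa$ whose value is the primal supremum. Then the Invariance Qualification holds on $Z$ with modulus $\kappa$.*

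For a feasible concave problem satisfying (B), optimal solutions exist by weak compactness. The two parts then say that the common bounds for the multipliers and the moduli of the qualification are the same functions, up to constant factors. Constant $\kappa$ corresponds to the bounded dual solutions of [20].

Three lemmas precede the proof. None of them uses concavity.

**LEMMA 3.** *Let the Invariance Qualification hold with modulus $\kappa$. There is a constant $C$ such that, for every $\tau$ and every plan $z$ on $[0,\tau]$, some $\tilde z\in\mathcal F_\tau$ satisfies*

$$\int_0^t|\tilde z-z|\le C\int_0^t\kappa e_z,\qquad0\le t\le\tau.\tag{3}$$

*If $\kappa$ is bounded, one may also require $\|\tilde z-z\|_\infty\le C\|e_z\|_\infty$.*

*Proof.* We first make a single correction. By (Q1), $\operatorname{dist}(\eta,D(t))-\int_0^t\mu$ is nonincreasing for each $\eta$, so $D$ is a measurable multifunction. Measurable multifunctions with nonempty closed values admit measurable selections of nearest points [22, Chapter 14]. Let $\eta(t)$ be a point of $D(t)$ nearest to $y(z,t)$, and $z^1(t)$ a point of $U(\eta(t),t)$ nearest to $z(t)$, both measurable. Put

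$$d(t)=|y(z,t)-\eta(t)|,\qquad r(t)=|z^1(t)-z(t)|.$$

By (Q1), $d(t)-\int_0^t(\mu+L)$ is nonincreasing, and $d(0)=0$. Hence $d$ is differentiable almost everywhere and $d(t)\le\int_0^t\dot d$. For almost every $t$, with $v=g(z^1(t),t)$,

$$d(t+s)\le d(t)+s|g(z(t),t)-v|+o(s)+\operatorname{dist}(\eta(t)+sv,D(t+s)).$$

So (Q3) gives $\dot d\le Lr$. Together with (Q2), this yields

$$d(t)\le L\int_0^tr,\qquad r(t)\le\kappa(t)\,[e_z(t)+Ld(t)].\tag{4}$$

Since $z^1(t)\in U(\eta(t),t)$, we also have

$$e_{z^1}(t)\le L|y(z^1,t)-\eta(t)|\le2L^2\int_0^tr.\tag{5}$$

Now repeat the correction, obtaining plans $z^0=z,z^1,z^2,\dots$. Put $r_j=|z^{j+1}-z^j|$ and $S_N=r_0+\dots+r_N$. Adding the inequalities (4) and using (5), we find

$$S_N(t)\le\kappa(t)\Big[e_z(t)+3L^2\int_0^tS_N\Big].\tag{6}$$

Gronwall's inequality gives

$$\int_0^tS_N\le\exp(3L^2\|\kappa\|_1)\int_0^t\kappa e_z$$

for every $N$. Thus $z^j$ converges almost everywhere and in $L^1$ to a plan $\tilde z$ satisfying (3). By (5), $e_{z^{j+1}}\le2L^2\|r_j\|_1\to0$, so $\tilde z$ is feasible. The last assertion follows from (6), after enlarging $C$. Q.E.D.

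**LEMMA 4.** *Let $\kappa\ge0$ be integrable, and suppose that*

$$\inf_{\tilde z\in\mathcal F_\tau}\|\tilde z-z\|_1\le\int_0^\tau\kappa e_z\tag{7}$$

*for every $\tau$ and every plan $z$ on $[0,\tau]$. Then the Invariance Qualification holds with modulus $\kappa$.*

*Proof.* By (7) each $\mathcal F_t$ is nonempty. Let $D(0)=\{0\}$, and let $D(t)$ be the closure of $\{y(z,t):z\in\mathcal F_t\}$. Extend a plan in $\mathcal F_s$ by zero to $[0,t]$. Its violation is at most $2L$ on $(s,t]$, so (7) gives (Q1) with $\mu=L+2L^2\kappa$.

Restrict $f(\cdot,t)$ and $g(\cdot,t)$ to $Z$, and $h(\cdot,t)$ to a closed ball containing all states. They become bounded measurable functions of $t$ with values in separable spaces of continuous functions. By Lebesgue's differentiation theorem for Bochner integrals, almost every $t\in(0,T)$ is a Lebesgue point of these functions, in the supremum norm, and of $\kappa$. Fix such a $t$, and let $\eta\in D(t)$ and $\zeta\in Z$.

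For small $s>0$ choose a plan $z_s$ which is feasible on $[0,t]$, satisfies $|y(z_s,t)-\eta|\le s^2$, and equals $\zeta$ on $(t,t+s]$. Then $\int_0^{t+s}\kappa e_{z_s}=s\kappa(t)e(\eta,\zeta,t)+o(s)$. By (7) there is $\tilde z_s\in\mathcal F_{t+s}$ with

$$\|\tilde z_s-z_s\|_1\le s\kappa(t)e(\eta,\zeta,t)+o(s).\tag{8}$$

If $\zeta\in U(\eta,t)$, it follows that $y(\tilde z_s,t+s)=\eta+sg(\zeta,t)+o(s)$. This proves (Q3).

For any $\zeta\in Z$, (8) gives $y(\tilde z_s,\cdot)=\eta+O(s)$ on $[t,t+s]$. Since $\tilde z_s$ is feasible and $t$ is a Lebesgue point, the mean of $e(\eta,\tilde z_s(\cdot),t)$ over this interval tends to zero. Taking means and using (8), we obtain for every $N$

$$\min_{\xi\in Z}\{|\xi-\zeta|+Ne(\eta,\xi,t)\}\le\kappa(t)e(\eta,\zeta,t).$$

As $N\to\infty$, any cluster point of the minimizers belongs to $U(\eta,t)$ and lies within $\kappa(t)e(\eta,\zeta,t)$ of $\zeta$. This proves (Q2). Q.E.D.

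**LEMMA 5.** *Let $\bar z\in\mathcal F_\tau$ lie well within $Z$, and let $\lambda\ge0$ be integrable. Suppose that*

$$P(z)-\int_0^\tau\lambda e_z\le P(\bar z)\tag{9}$$

*for all plans $z$ in an $L^\infty$ neighborhood of $\bar z$. Then there is a multiplier at $\bar z$ with $|w|\le\lambda$.*

*Proof.* Let $W$ be the set of measurable $w\ge0$ with $|w|\le\lambda$ and $w'F(\bar z,\cdot)=0$. It is convex and weakly compact in $L_m^1$. Let $\Gamma$ be the convex set of bounded $\gamma$ with $\bar z+\gamma\ge0$.

For $\gamma\in\Gamma$ and small $\theta>0$, $\bar z+\theta\gamma$ is a plan, and

$$\theta^{-1}e_{\bar z+\theta\gamma}(t)\to|v(t)|\quad\text{boundedly as }\theta\downarrow0.\tag{10}$$

Here $v_i(t)=DF_i(\bar z;\gamma)(t)^-$ if $F_i(\bar z,t)=0$, and $v_i(t)=0$ otherwise. Put $w=\lambda v/|v|$, with $w=0$ where $v=0$. Then $w\in W$ and $w'DF=-\lambda|v|$. Differentiating (9) therefore gives $\int_0^\tau q(\bar z,w,t)'\gamma(t)\,dt\le0$.

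This integral is affine in each of $w$ and $\gamma$, weakly continuous in $w$, and norm continuous in $\gamma$. By the minimax theorem [23], $\min_W\sup_\Gamma=\sup_\Gamma\min_W$, so one $w\in W$ serves for all $\gamma\in\Gamma$. Taking $\gamma\ge0$ gives $q\le0$, and then $\gamma=-\bar z$ gives $\bar z'q=0$. Q.E.D.

*Proof of Theorem 2.* (a) For a plan $z$, take $\tilde z$ from Lemma 3. Then

$$P(z)\le P(\tilde z)+\ell\|z-\tilde z\|_1\le P(\bar z)+C\ell\int_0^\tau\kappa e_z.$$

Lemma 5 gives a multiplier with $|\bar w|\le C\ell\kappa$. By Section 3, $(\bar z,\bar w)$ solves the dual and has value $P(\bar z)$.

(b) By (B), $\mathcal F_\tau$ is the whole feasible set of $A(\tau)$. It is nonempty and convex. For a plan $z$ and $|a(t)|\le1$, inequality (2) gives

$$\int_0^\tau a'z-\sup_{\tilde z\in\mathcal F_\tau}\int_0^\tau a'\tilde z\le-\int_0^\tau w'F(z,t)\,dt\le\int_0^\tau\kappa e_z.$$

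By the Hahn–Banach theorem, the supremum of the left side over $a$ is the $L^1$ distance from $z$ to $\mathcal F_\tau$. Thus (7) holds, and Lemma 4 applies. Q.E.D.

Under (i) the sets $D(t)$ can be eliminated. Put $\hat h(\eta,t)=\max\{h(\eta,t),f(0,t)\}$, componentwise, and call a plan *clipped* if

$$f(z(t),t)\le\hat h(y(z,t),t).$$

A clipped plan obeys each constraint that can be obeyed, and otherwise stops the activities entering that constraint. Consider the no-shortage condition

(N) every clipped plan on $[0,T]$ is feasible.

Extension by zero preserves clipped plans, so (N) implies the same statement for shorter horizons. Note also that, for a clipped plan $z$,

$$e_z(t)\le L|y(z,t)-\eta|\qquad\text{whenever }f(0,t)\le h(\eta,t).\tag{11}$$

**COROLLARY 1.** *Assume* (i). *The Invariance Qualification holds on $Z$ with some modulus if and only if* (N) *holds. In that case it holds with a constant modulus.*

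*Proof.* By Lemma 1, the problem with $\hat h$ in place of $h$ satisfies the qualification with $D(t)=E^p$ and $\kappa=\sqrt n/\delta$. Lemma 3 uses only Lipschitz bounds, so it applies to this problem, whose violation is at most $e_z$. Under (N) the resulting plan $\tilde z$ is feasible for the original problem. Hence (7) holds with a constant $\kappa$, and Lemma 4 applies.

Conversely, assume the qualification and let $z$ be clipped. Since $U(\eta,t)\ne\emptyset$ and $f$ is nondecreasing, $f(0,t)\le h(\eta,t)$ on $D(t)$. In the notation of (4), inequality (11) gives $e_z\le Ld$, and so $r(t)\le2L^2\kappa(t)\int_0^tr$. By Gronwall's inequality $r=0$. Then $d=0$ and $e_z=0$. Q.E.D.

**COROLLARY 2.** *Let the problem be concave and satisfy* (i). *Suppose that $\nabla g\ge0$ on the orthant and that $F(0,t)\ge0$. Then a feasible solution is optimal if and only if it has a bounded multiplier.*

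*Proof.* For $z\ge0$ we have $h(y(z,t),t)\ge h(y(0,t),t)\ge f(0,t)$. So (N) holds for every $\rho$. Necessity follows from Corollary 1 and Theorem 2(a), and sufficiency from weak duality. Q.E.D.

Thus Corollary 1 and Theorem 5 of [20] hold without their constraint qualification. Theorem 3 of [20] is recovered as follows. Its qualification makes $\bar z$ optimal for the linearized problem [20, Lemma 4], whose constraint is

$$\nabla f(\bar z(t),t)z(t)\le F(\bar z,t)-DF(\bar z;\bar z)(t)+\int_0^tH(\bar z,t,s)z(s)\,ds.$$

The sign conditions of that theorem make the right side nonnegative for every $z\ge0$. The linearized problem therefore satisfies (i) and (N), and its multipliers at $\bar z$ are those of Problem A.

## 5. KUHN–TUCKER THEORY

Concavity is not assumed in the next two theorems.

**THEOREM 3 (Kuhn–Tucker Conditions).** *Let $\bar z\in\mathcal F_\tau$ lie well within $Z$, and write $\bar y=y(\bar z,\cdot)$.*

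(a) *If $\bar z$ is optimal, $|\nabla\phi|\le\ell$ on $Z\times[0,\tau]$, and the Invariance Qualification holds with modulus $\kappa$, then $\bar z$ has a multiplier with $|w|\le C\ell\kappa$, where $C$ is the constant of Lemma 3.*

(b) *Let $\bar z$ be only a local optimum in the $L^\infty$ norm. Suppose that closed sets $D(t)\ni\bar y(t)$ satisfy* (Q1), *and that* (Q2) *and* (Q3) *hold, with a constant $\kappa$, for the pairs $(\eta,\zeta)$ within a fixed distance $\varepsilon>0$ of $(\bar y(t),\bar z(t))$. Then $\bar z$ has a bounded multiplier.*

*Proof.* Part (a) was obtained in the proof of Theorem 2(a), before concavity was used.

For (b), let $z$ be a plan with $\|z-\bar z\|_\infty\le\varepsilon_1$. In the single correction of Lemma 3 we have $|\eta(t)-\bar y(t)|\le2|y(z,t)-\bar y(t)|\le M\varepsilon_1$. For small $\varepsilon_1$, (Q2) applies and gives $r\le M\varepsilon_1$, so (Q3) applies at $(\eta(t),z^1(t))$. Hence (4) and (5) hold for all such $z$. Fix such an $\varepsilon_1$, smaller than the radius of local optimality.

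As long as the iterates stay within $\varepsilon_1$ of $\bar z$, (6) gives $S_N\le M\|z-\bar z\|_\infty$, with $M$ independent of $N$. If $(1+M)\|z-\bar z\|_\infty\le\varepsilon_1$, induction shows that all iterates stay there, and so does their feasible limit. Thus (9) holds near $\bar z$ with a constant $\lambda$, and Lemma 5 applies. Q.E.D.

The proof of Theorem 2(b) depended on the convexity of the feasible set. Under (i), monotonicity can take its place.

**THEOREM 4 (Necessity without Concavity).** *Assume* (i) *and* (B), *and let $A(T)$ be feasible. The following are equivalent.*

(a) *Condition* (N) *holds.*

(b) *There is an integrable $\kappa$ such that, for every $\tau$ and every $\phi$ with $|\nabla\phi|\le1$ on $Z\times[0,\tau]$, every optimal solution of $A(\tau)$ has a multiplier with $|w|\le\kappa$.*

*When they hold, $\kappa$ may be taken constant.*

*Proof.* By Corollary 1 and Theorem 3(a), (a) implies (b) with a constant $\kappa$.

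Assume (b), and suppose that (N) fails. Let $\tau_0\in[0,T)$ be the largest time up to which all clipped plans are feasible. Take $b>0$ and $\tau\in(\tau_0,T]$, both to be fixed later, and put $\omega(t)=e^{-bt}$. Let $\hat z$ be a clipped plan on $[0,\tau]$ that is not feasible. Below, $M$ is independent of $b,\tau,\hat z,\varepsilon$ and $\theta$.

*An objective whose maximum is attained.* We use the Borwein–Preiss principle [4, Theorem 2.5.2] in this form: if $\Phi$ is bounded and continuous on a nonempty closed bounded subset $X$ of a Hilbert space, and the numbers $\varepsilon_j>0$ are summable, then there are $v^j\in X$ such that $\Phi-\sum_j\varepsilon_j\|\cdot-v^j\|^2$ attains its maximum on $X$. Take $X=\mathcal F_\tau\subset L_n^2$ and $\sum\varepsilon_j=\varepsilon$. We obtain an integrand

$$\phi(\zeta,t)=-\omega(t)\big(|\zeta-\hat z(t)|^2+\varepsilon^2\big)^{1/2}-\sum_j\varepsilon_j|\zeta-v^j(t)|^2$$

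for which $P$ has a maximizer $\bar z$ on $\mathcal F_\tau$. By (B), $\bar z$ is optimal for $A(\tau)$. For small $\varepsilon$ we have $|\nabla\phi|\le2\omega\le2$ on $Z$, so $\bar z$ has a multiplier with $|w|\le2\kappa$.

*A direction of ascent.* Put $\Delta=\hat z-\bar z$ and

$$J=\int_0^\tau\omega|\Delta|,\qquad\gamma=\frac\delta L\Delta^+-\frac L\delta\Delta^-.$$

Then $z^\theta=\bar z+\theta\gamma$ is a plan for $0<\theta\le\delta/L$. Since $\Delta'\gamma\ge(\delta/L)|\Delta|^2$,

$$\int_0^\tau\nabla\phi(\bar z(t),t)'\gamma(t)\,dt\ge\frac\delta LJ-M\varepsilon.\tag{12}$$

Each entry of $\nabla f(\cdot,t)$ either vanishes on $Z$ or stays in $[\delta,L]$. The mean value theorem therefore gives

$$\nabla f(\bar z(t),t)\gamma(t)\le f(\hat z(t),t)-f(\bar z(t),t).\tag{13}$$

If $F_i(\bar z,t)=0$, then $f_i(\bar z(t),t)=\hat h_i(y(\bar z,t),t)$. As $\hat z$ is clipped, the $i$th component of the right side of (13) is then at most $L^2\int_0^t|\Delta|$. Hence the limit in (10) is at most $M\int_0^t|\Delta|$.

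Apply Lemma 3 to $z^\theta$ in the problem with $\hat h$, as in Corollary 1. This gives clipped plans $\tilde z^\theta$ with $\|\tilde z^\theta-\bar z\|_\infty=O(\theta)$ and

$$\int_0^t|\tilde z^\theta-z^\theta|\le M\int_0^te_{z^\theta},\qquad0\le t\le\tau.\tag{14}$$

Since $\omega$ is positive and decreasing, integration by parts carries (14) over to the integrals weighted by $\omega$. Also $\int_0^\tau\omega(t)\int_0^t|\Delta|\,ds\,dt\le J/b$. Thus

$$\int_0^\tau\omega|\tilde z^\theta-z^\theta|\le\theta MJ/b+o(\theta).$$

With (12) and $|\nabla\phi|\le2\omega$, this gives

$$P(\tilde z^\theta)-P(\bar z)\ge\theta\Big[\Big(\frac\delta L-\frac Mb\Big)J-M\varepsilon\Big]+o(\theta).\tag{15}$$

*The opposite estimate.* By (1), dominated convergence, and $\|\tilde z^\theta-\bar z\|_\infty=O(\theta)$, we have $\mathcal L(\tilde z^\theta,w)\le P(\bar z)+o(\theta)$. The violation of $\tilde z^\theta$ vanishes on $[0,\tau_0]$. Afterwards, by (11) with $\eta=y(\bar z,t)$ and by (14), it is at most

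$$L^2\|\tilde z^\theta-\bar z\|_1\le\theta Me^{bT}J+o(\theta).$$

Therefore

$$P(\tilde z^\theta)-P(\bar z)\le\theta Me^{bT}J\int_{\tau_0}^\tau\kappa+o(\theta).\tag{16}$$

From (15) and (16),

$$\Big(\frac\delta L-\frac Mb-Me^{bT}\int_{\tau_0}^\tau\kappa\Big)J\le M\varepsilon.$$

Choose $b$ large, and then $\tau$ close to $\tau_0$, so that the factor in parentheses is positive, and fix $\hat z$. Now $J$ is at least $e^{-bT}$ times the $L^1$ distance from $\hat z$ to the closed set $\mathcal F_\tau$. This distance is positive and independent of $\varepsilon$. Letting $\varepsilon\to0$ gives a contradiction. Q.E.D.

For time-independent data the criterion becomes explicit, and the common bound is no longer needed. To *start the problem at* $y_0$ means to replace $h(\eta)$ by $h(y_0+\eta)$.

**THEOREM 5 (Time-Independent Data).** *Let $f,g,h$ be independent of $t$, let the problem be concave, and assume* (i). *Suppose that $g(0)\ge0$ and that $h(\eta^\circ)>f(0)$ in every component for some $\eta^\circ$. Put $D=\{\eta:h(\eta)\ge f(0)\}$. The following are equivalent.*

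(a) *$\nabla h_i(\eta)'g(\zeta)\ge0$ whenever $\zeta\ge0$, $f(\zeta)\le h(\eta)$ and $h_i(\eta)=f_i(0)$.*

(b) *For every starting point in $D$, every horizon and every concave objective, every optimal solution has a bounded multiplier.*

(c) *For every starting point in $D$, every horizon and every objective $a'\zeta$ with constant $a$, every optimal solution has a multiplier.*

*Proof.* Assume (a). We verify the Invariance Qualification, for any $\rho$, with $D(t)=D-y_0$. Condition (Q1) is trivial and (Q2) is Lemma 1. Let $\zeta\ge0$, $f(\zeta)\le h(\eta)$ and $\theta>0$, and put $v=g(\zeta)+\theta(\eta^\circ-\eta)$. By (a) and concavity, $\nabla h_i(\eta)'v>0$ whenever $h_i(\eta)=f_i(0)$. So $\eta+sv\in D$ for small $s>0$, and letting $\theta\to0$ gives (Q3). Theorem 2(a) now yields (b), and (b) implies (c).

Suppose that (a) fails at $\eta,\zeta,i$, and let $I=\{j:h_j(\eta)=f_j(0)\}$. After multiplying $\zeta$ by a number slightly less than $1$, we still have $\nabla h_i(\eta)'g(\zeta)<0$, and

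$$f_j(\zeta)=f_j(0)\quad(j\in I),\qquad f_j(\zeta)<h_j(\eta)\quad(j\notin I).$$

Choose a small $t_1>0$ so that $h_i(\eta+t_1g(\zeta))<f_i(0)$, while the strict inequalities for $j\notin I$ persist along $\eta+tg(\zeta)$, $0\le t\le t_1$. For small $\varepsilon>0$ the same holds along $x(t)=y_0+tg(\zeta)$, where $y_0=\eta+\varepsilon(\eta^\circ-\eta)$. Moreover $h(y_0)>f(0)$.

Let $\tau\in(0,t_1)$ be the first time at which $h_j(x(\tau))=f_j(0)$ for some $j\in I$. The constant function $\zeta$ is feasible on $[0,\tau]$, and every component of $F$ is positive before $\tau$. Put $\nu=\nabla h_j(x(\tau))\ge0$ and $a=-[\nabla g(\zeta)]'\nu$. Concavity of $h_j$ gives $\nu'g(\zeta)<0$.

Every feasible $z$ has $h_j(y_0+y(z,\tau))\ge f_j(0)$, by continuity of the state. Hence

$$0\le\nu'\int_0^\tau(g(z(t))-g(\zeta))\,dt\le-\int_0^\tau a'(z(t)-\zeta)\,dt,$$

so $\zeta$ is optimal for the linear objective with coefficient $a$. A multiplier would vanish almost everywhere, and (1) would then require $a'\zeta=0$. But concavity gives

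$$0\le\nu'g(0)\le\nu'g(\zeta)+a'\zeta,$$

so $a'\zeta>0$. Thus (c) fails. Q.E.D.

All three converse results concern families of problems. A single problem may have a multiplier without any qualification, for instance when $\phi=0$. For nonconcave problems we have proved a converse only under (i).

Several of our tools come from earlier work. Conditions (Q1) and (Q3) are of the kind used in the measurable viability and invariance theory of Frankowska, Plaskacz and Rzeżuchowski [11], which extends Nagumo's tangency condition. The iteration in Lemma 3 is modelled on Filippov's [10]. The passage from an error bound to an exact penalty is due to Clarke [6], and the dual description of error bounds used in Theorem 2(b) is familiar from work on Hoffman's bound [5]. Inequality (13) is an instance of the generalized convexity introduced by Hanson [13].

Among multiplier theorems, Grinold's boundedness and algebraic conditions [12] are linear forerunners of (Q2) and (Q3). Condition (N) resembles relatively complete recourse, which removes singular multipliers in stochastic programming [21]. When $D(t)=E^p$, only (Q2) remains, and Theorem 3(b) is a result of the type known for regular mixed constraints [7, 16], where nonsmooth data are also allowed. To our knowledge, what is new is that (Q2) is needed only on an invariant family of sets, and that this condition is necessary in the sense of Theorems 2, 4 and 5.

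## 6. EXAMPLE—A TANK FARM DRAINED BY GRAVITY

Consider $p$ tanks and $n$ pipes. Pipe $k$ carries a flow $z_k(t)\ge0$ from tank $o(k)$ to another tank or to a refinery. Let $c_i(t)$ be the initial content of tank $i$ plus all deliveries to it up to time $t$; it is continuous, nonnegative and nondecreasing. Let $g_i(z)$ be the inflow to tank $i$ through the pipes minus its outflow. The contents are then $x(t)=c(t)+y(z,t)$. A flow needs enough head to overcome friction, which we express as

$$z_k(t)+z_k(t)^2\le x_{o(k)}(t),\qquad k=1,\dots,n.$$

Conditions (i) and (ii) hold with $\delta=1$. Under a clipped plan nothing leaves tank $i$ while $x_i<0$, so $x_i$ is nondecreasing on every interval where it is negative. Since $x_i(0)\ge0$, there is no such interval. Thus (N) holds for every $\rho$. By Corollary 1 and Theorem 3(a), every optimal policy has a bounded multiplier, whether or not the profit $\phi$ is concave. For concave profits, Dual Problem A is solved with no gap.

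The theorems of [20] do not cover this model, because the kernel $H$ has negative entries. Suppose, moreover, that the tanks stand empty until a first ship arrives. On that initial interval every feasible policy has zero slack, so Slater's condition fails. At an empty tank the inequalities $0\le z_k$ and $z_k+z_k^2\le x_{o(k)}$ also produce a normal vector with zero control component and nonzero state component. The bounded slope condition [7] and the weak basic qualification [16] both exclude this.

The outcome changes if a pump can work at full rate whatever the level, as in the terminal model of [20, Section 6]. Take one tank with $x(t)=1-\int_0^tz\ge0$ and $0\le z\le1$, and maximize $\int_0^2z$. The plan $z\equiv1$ is clipped but infeasible, so (N) fails. The policy $\bar z\equiv\frac12$ is optimal and leaves both constraints slack for $t<2$. Conditions (1) would force $w=0$ and then $1\le0$. By Theorem 1 there is no duality gap, but the dual infimum is not attained.
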